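# Limits and Convergence Rates of the Homogenized Sum-of-Squares Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lower bound on the infimum of a polynomial can be obtained by homogenizing it and seeking a sum-of-squares (SOS) certificate on the unit sphere. This paper determines how poor the bound can be. For every positive rational number θ, a polynomial in three variables with integer coefficients is constructed whose bound of order r converges to the infimum with an error of exact order r^(−θ). No such polynomial exists in two variables. With n ≥ 3 variables and the fixed degree 18, the exponent can be 6/(2^(n−2)+1). Conversely, whenever the limit of the bounds is finite, it is approached at some polynomial rate and is algebraic over the coefficients of the data. This converse needs no assumption at infinity, and it also covers rational objectives and inequality constraints imposed on the sphere. Finally, for polynomials with rational coefficients which are bounded from below, the possible gaps between the infimum and the limit are shown to be exactly the nonnegative real algebraic numbers and +∞.

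## I. INTRODUCTION

Many SOS methods for global optimization need a ball which is known to contain a minimizer. Lavaei, Sojoudi and Aghdam [1] dispense with this information by homogenizing the objective function and working on a sphere. Their Theorem 2 gives a lower bound $\alpha_0$ on the infimum $\alpha_*$ of a polynomial, and their Theorems 4 and 8 treat rational and constrained problems in the same way. They report that $\alpha_0=\alpha_*$ in all of the examples they tried, and they suggest that $\alpha_0$ can be reached with certificates of bounded degree. Three questions arise:

- When $\alpha_0=\alpha_*$, how fast can the bounds of finite order be guaranteed to converge?
- When $\alpha_0<\alpha_*$, which values can the gap take?
- Is there any restriction on the limit or on the rate which holds without assumptions at infinity?

The first question is answered here by a family of polynomials whose rates are computed up to constant factors (Theorem 3). Every positive rational exponent occurs in three variables, so no exponent can be guaranteed even in this dimension. The second question is settled for rational coefficients (Theorem 4). The answer to the third shows that these examples cannot be made qualitatively worse: a finite limit is never transcendental over the data, and the convergence to it is never logarithmic (Theorem 2).

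Section II defines the bound and reviews the earlier work. Section III establishes the general restrictions, and Section IV contains the constructions. Explicit instances appear in Section V, followed by the conclusions in Section VI.

## II. PRELIMINARIES

Let $S$ be the unit sphere of $\mathbb R^{n+1}$, with coordinates $z=(x,\mu)$, and let $\mathcal A=\mathbb R[z]/(1-|z|^2)$ be the ring of polynomial functions on $S$. Denote by $\Sigma_r\subset\mathcal A$ the sums of squares of polynomials of degree at most $r$. Given $g_1,\dots,g_k\in\mathcal A$, put $g_0=1$ and

$$Q_r=g_0\Sigma_r+\cdots+g_k\Sigma_r,\qquad Q=\bigcup_r Q_r .$$

Note that $\Sigma_sQ_r\subset Q_{r+s}$. For $F,H\in\mathcal A$, define

$$\beta_r=\sup\{\alpha: F-\alpha H\in Q_r\},\qquad \alpha_0=\lim_{r\to\infty}\beta_r. \tag{1}$$

The *homogenized bound* of a polynomial $f$ of even degree $d$ is the case

$$k=0,\qquad F=\mu^d f(x/\mu),\qquad H=\mu^d. \tag{2}$$

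Here $\alpha_0$ is the bound of [1, Theorem 2], with the maximum read as a supremum. Theorems 4 and 8 of [1] correspond to other choices of $F$ and $H$, the latter after rescaling the sphere.

In the case (2),

$$F-\alpha H\in\Sigma_r\quad\Longrightarrow\quad (1+|x|^2)^r(f-\alpha)\ \text{is SOS}. \tag{3}$$

Indeed, after averaging a certificate at $z$ and $-z$, each squared polynomial may be assumed even or odd. It then agrees on $S$ with a form of degree $r$ or $r-1$. Hence $|z|^{2r}(F-\alpha H)(z/|z|)$ is SOS. It remains to multiply by $|z|^d$ and set $\mu=1$.

The work [2] uses the largest $\alpha$ for which $f-\alpha$ itself is SOS, a bound which may equal $-\infty$. The homogenized bound is at least as good. If the leading form of $f$ is positive definite, it converges to $\alpha_*$ by [3], and the kernel method of [4] gives an error $O(r^{-2})$. Polynomial degree bounds on general compact sets are obtained in [5]; see [6], [7] for recent sharper estimates. These estimates depend on a positivity margin. No such margin exists when the leading form has a nontrivial real zero, because $F-\alpha H$ then vanishes somewhere on $S$ for every $\alpha$.

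The work [8] analyzes the homogenized hierarchy under positivity or optimality conditions at infinity. The work [9] obtains polynomial degree bounds after perturbing the objective function. Neither addresses the rate of the unperturbed sequence (1) for arbitrary data.

It is proved in [10] that every nonnegative polynomial on the two-dimensional sphere is SOS there. Thus, if $n\le2$ and $f$ is bounded from below, then $\beta_r=\alpha_*$ for all large $r$. In more variables, certificates can fail to exist because of the *bad points* studied by Delzell; see [11]. The rescaling argument of [12] rules out degree bounds which are uniform in the coefficients. Power-law lower bounds on the degree, in terms of the positivity margin, are given in [13] for an interval and in [14] for a bad point on the sphere. The examples of Section IV move a bad point to infinity in a manner which allows the exponent to be prescribed.

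The following classical result will be required.

**Theorem 1** [16]: Given $n$, $s$ and $e$, there is a number $B$ with the following property. If $u,u_1,\dots,u_s$ are real polynomials of degree at most $e$ in $n+1$ variables and $u\in(u_1,\dots,u_s)$, then $u=\sum c_iu_i$ with $\deg c_i\le B$.

Three standard facts will also be used; see [11], [17].

**(F1)** The SOS polynomials of bounded degree form a closed cone. Nonnegative univariate polynomials and nonnegative binary forms are SOS.

**(F2)** For even $m$, the forms $\sum t_i^m$ and $|t|^m$ are interior points of the cone of SOS forms of degree $m$. This follows from Hurwitz's SOS proof of the arithmetic-geometric mean inequality. Consequently, if $B(t,u)$ is a form of degree $m$ with $B(t,0)=0$, then for every $\varepsilon>0$ the form

$$B(t,u)+\varepsilon\sum t_i^m+C|u|^m$$

is SOS for large $C$, as is seen by replacing $u$ with a small multiple of $u$. The constant $C$ is uniform over bounded sets of forms $B$.

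**(F3)** A subset of $\mathbb R$ defined by a first-order formula over a subfield $\mathbb F\subset\mathbb R$ is a finite union of points and intervals, whose finite endpoints are algebraic over $\mathbb F$. A real-valued semialgebraic function of $\delta$ is $O(\delta^{-a})$ as $\delta\downarrow0$, for some $a>0$.

## III. THE LIMIT OF THE BOUND AND ITS RATE OF CONVERGENCE

In this section, $F$, $H$ and the constraints are arbitrary. A single certificate of unknown degree will be exchanged for a family of certificates of fixed degree, one for each point of the sphere.

### A. Certificates centered at a point

The first lemma combines such a family into one certificate. It uses a squared polynomial kernel, as in [3], [4].

**Lemma 1:** For each integer $j\ge1$ there is $C=C(n,j)$ with the following property. Suppose that $P,U\in\mathcal A$, $L\ge0$, and

$$P+L|z-p|^{2j}U\in Q_D\qquad\text{for all }p\in S .$$

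Then for each $r\ge1$ there is $t\in[0,CLr^{-2j}]$ such that $P+tU\in Q_{D+r}$.

**Proof:** Fix an integer $a$ with $4a>n+2j$, and put $b=\lfloor r/a\rfloor+1$. The Jackson kernel

$$K(\cos\vartheta)=\left(\frac{\sin(b\vartheta/2)}{\sin(\vartheta/2)}\right)^{4a}$$

is the square of a polynomial of degree $a(b-1)\le r$ in $\cos\vartheta$. Therefore

$$p\longmapsto K(z\cdot p)\,\bigl(P+L|z-p|^{2j}U\bigr)$$

is a continuous map from $S$ into the finite-dimensional convex cone $Q_{D+r}$. Its mean belongs to the convex hull of its compact image, and hence to $Q_{D+r}$.

By rotational symmetry, $c_i=\int_S K(z\cdot p)|z-p|^{2i}\,dp$ is independent of $z\in S$. The mean is thus a positive multiple of $P+L(c_j/c_0)U$.

The quotient of sines has absolute value at most $\min(b,\pi/\vartheta)$ on $(0,\pi]$, and is at least $2b/\pi$ on $(0,1/b]$. Integration against $\sin^{n-1}\vartheta\,d\vartheta$ gives $c_0\ge c\,b^{4a-n}$ and $c_j\le C'b^{4a-n-2j}$, with positive constants independent of $b$. Since $b>r/a$, the claim follows. ∎

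The next lemma goes in the opposite direction. The use of ideals dominated by an order unit, and of their localization at a point, comes from [15]. What is needed here in addition is that the degree $D$ does not depend on $P$ or $\eta$.

**Lemma 2:** For every $U\in Q$ and every $d$, there is an integer $D$ with the following property. Let $P$ have degree at most $d$, and suppose that $P-2\eta U\in Q$ and $U-\eta P\in Q$ for some $\eta>0$. Then there is $L\ge1$ such that

$$P+L|z-p|^2U\in Q_D\qquad\text{for all }p\in S. \tag{4}$$

**Proof:** On $S$, the constant $(1+|z|^2)^s$ is a positive combination of the squares of all monomials of degree at most $s$. Hence

$$\deg a\le s\quad\Longrightarrow\quad C-a^2\in\Sigma_s\ \text{ for large } C. \tag{5}$$

For $i=0,\dots,k$, define

$$J_i=\{h\in\mathcal A:\ CU-g_ih^2\in Q\text{ for some }C>0\}.$$

This set is closed under addition because $2h^2+2h'^2-(h+h')^2=(h-h')^2$. It is closed under multiplication by elements of $\mathcal A$ because of (5). It is therefore an ideal, with finitely many generators $h_{ij}$. Choose $C_0$ and $D_0$ such that

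$$U\in Q_{D_0},\qquad C_0U-g_ih_{ij}^2\in Q_{D_0}\quad\text{for all }i,j. \tag{6}$$

None of these choices involves $P$.

Write $P-2\eta U=\sum_{i,\nu}g_iu_{i\nu}^2$. The element $\eta^{-1}U-g_iu_{i\nu}^2$ is the sum of $\eta^{-1}U-P$, of $2\eta U$, and of the remaining terms of this representation. Thus $u_{i\nu}\in J_i$, say $u_{i\nu}=\sum_j a_{i\nu j}h_{ij}$.

Fix $p\in S$, and freeze the coefficients at $p$:

$$\bar u_{i\nu}=\sum_j a_{i\nu j}(p)\,h_{ij},\qquad E=P-2\eta U-\sum_{i,\nu}g_i\bar u_{i\nu}^2 .$$

Since $u^2-\bar u^2=(u-\bar u)(u+\bar u)$, the remainder $E$ belongs to the ideal of $\mathcal A$ generated by the products $(z_l-p_l)g_ih_{ij}h_{ij'}$. The number of these products, their degrees and the degree of $E$ are bounded independently of $P$, $\eta$ and $p$.

Apply Theorem 1, with $1-|z|^2$ added to the generators. It expresses $E$ on $S$ as a finite sum of terms

$$b\,g_ih_{ij}h_{ij'},\qquad b=c\,(z_l-p_l),\quad \deg c\le B,$$

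where $B$ is also independent of $P$, $\eta$ and $p$. For any $\varepsilon>0$,

$$b\,g_ih_{ij}h_{ij'}+\varepsilon g_ih_{ij}^2+\frac{b^2}{4\varepsilon}g_ih_{ij'}^2=g_i\Bigl(\sqrt\varepsilon\,h_{ij}+\frac{b\,h_{ij'}}{2\sqrt\varepsilon}\Bigr)^2 .$$

Moreover, (5) gives $C|z-p|^2-b^2\in\Sigma_{B+1}$ for large $C$. Together with (6), this yields

$$b\,g_ih_{ij}h_{ij'}+\varepsilon C_0U+\frac{CC_0}{4\varepsilon}|z-p|^2U\in Q_D,$$

where $D=D_0+B+1+\max\deg h_{ij}$. Add these relations with $\varepsilon$ sufficiently small, and then add $\sum g_i\bar u_{i\nu}^2$ and a nonnegative multiple of $U$. The result is

$$P-\eta U+L_p|z-p|^2U\in Q_D$$

for some $L_p\ge1$.

Finally,

$$2|z-p'|^2+2|p-p'|^2-|z-p|^2=|z+p-2p'|^2 .$$

Hence $P+2L_p|z-p'|^2U\in Q_D$ whenever $2L_p|p-p'|^2<\eta$. Finitely many of these neighborhoods cover $S$, and the largest of the corresponding constants $2L_p$ satisfies (4). ∎

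### B. Algebraic limit and polynomial rate

**Theorem 2:** Let $F,H,g_1,\dots,g_k$ have coefficients in a subfield $\mathbb F\subset\mathbb R$, and assume that the limit $\alpha_0$ in (1) is finite. Then:

i) $\alpha_0$ is algebraic over $\mathbb F$.

ii) There are $C,\theta>0$, depending on the data, such that $\alpha_0-\beta_r\le Cr^{-\theta}$ for all large $r$.

**Proof:** The set $I=\{\alpha:F-\alpha H\in Q\}$ is a nonempty interval with supremum $\alpha_0$. For fixed $r$, membership in $Q_r$ is a first-order condition over $\mathbb F$, expressed by Gram matrices. If $I$ is a single point, then $I=\{\alpha:F-\alpha H\in Q_r\}$ for large $r$, and both statements follow.

Otherwise, choose a rational number $\alpha_1$ in the interior of $I$, and put $U=F-\alpha_1H$. Let $D$ be given by Lemma 2 for $d=\max(\deg F,\deg H)$. The set

$$T=\{(\alpha,L):\ L\ge1,\ \ F-\alpha H+L|z-p|^2U\in Q_D\ \text{ for all }p\in S\}$$

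is semialgebraic over $\mathbb F$. Let $T_1$ be its projection onto the $\alpha$-axis.

Suppose that $\alpha$ is interior to $I$, and let $P=F-\alpha H$. For small $\eta>0$, each of $P-2\eta U$ and $U-\eta P$ is a positive multiple of some $F-\alpha'H$ with $\alpha'\in I$. Lemma 2 therefore gives $\alpha\in T_1$.

Conversely, if $(\alpha,L)\in T$, then Lemma 1 gives

$$\beta_{D+r}\ge\frac{\alpha+t\alpha_1}{1+t}\qquad\text{for some }t\in[0,CLr^{-2}]. \tag{7}$$

Letting $r\to\infty$ shows that $\alpha\le\alpha_0$. Thus $\alpha_0=\sup T_1$, and (i) follows from (F3).

For small $\delta>0$, the function $\inf\{L:(\alpha_0-\delta,L)\in T\}$ is finite and semialgebraic. By (F3), one can take $L=O(\delta^{-a})$. Then (7) yields

$$\alpha_0-\beta_{D+r}\le\delta+C'\delta^{-a}r^{-2}.$$

The choice $\delta=r^{-2/(a+1)}$ proves (ii). ∎

**Remark 1:** The same argument shows that $V\cap Q$ has semialgebraic closure for every finite-dimensional subspace $V\subset\mathcal A$. One may assume that $V\cap Q$ spans $V$, and take $U$ in its interior. The set of $P\in V$ which satisfy (4) for some $L$ is semialgebraic. It contains the interior of $V\cap Q$ by Lemma 2, and is contained in the closure of $V\cap Q$ by Lemma 1.

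## IV. POLYNOMIALS WITH A PRESCRIBED ERROR

From now on, only the homogenized bound (2) is considered.

### A. A prescribed rate of convergence

Let $M$ be a positive definite ternary form of even degree $m$ which is not SOS. Such forms exist, with integer coefficients, for every even $m\ge6$. For instance, $t_1^{m-6}$ times the Motzkin form is nonnegative and not SOS [11]. By (F1), one may add a small positive rational multiple of $|t|^m$ and then clear denominators.

For integers $n\ge3$ and $q\ge2$, put $\kappa=q^{n-2}$ and

$$y_i=x_n(x_{i-1}^q-x_i)\quad(3\le i\le n-1),\qquad y_n=x_nx_{n-1}^q-1 .$$

Define

$$f(x)=M(x_1,x_2,y_n)+\sum_{i=3}^{n-1}\left(x_i^m+y_i^m\right). \tag{8}$$

This polynomial has degree $d=m(q+1)$. For $n=3$, it is simply $M(x_1,x_2,x_3x_2^q-1)$.

**Theorem 3:** The polynomial (8) satisfies $\alpha_*=\alpha_0=0$. There are constants $c,C>0$, depending on $M$, $n$ and $q$, such that for all large $r$,

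$$c\,r^{-m/(\kappa+1)}\le\alpha_*-\beta_r\le C\,r^{-m/(\kappa+1)}. \tag{9}$$

**Corollary 1:** Every positive rational number is the exact convergence exponent for some polynomial in three variables with integer coefficients. For every $n\ge3$, the exponent $6/(2^{n-2}+1)$ occurs for a polynomial of degree 18 in $n$ variables.

**Proof:** For the exponent $a/b$, take $n=3$, $m=6a$ and $q=6b-1$. For the second statement, take $m=6$ and $q=2$. ∎

By [10], the number three in Corollary 1 is the smallest possible.

The polynomial (8) is nonnegative, and it tends to zero as $s\downarrow0$ along the curve

$$x_1=0,\qquad x_i=s^{q^{i-2}}\ \ (2\le i\le n-1),\qquad x_n=s^{-\kappa}.$$

Hence $\alpha_*=0$, and it remains to prove (9).

The exponent has a simple interpretation. Near this curve, $f$ resembles a polynomial of size $s^m$ which is not SOS. The relevant region has diameter about $s^{\kappa+1}$ on the sphere, so a certificate needs degree about $s^{-(\kappa+1)}$ to resolve it. The next two subsections prove the corresponding estimates.

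### B. The lower estimate for the error

The following lemma is a quantitative form of the rescaling argument in [12]. Any fixed norm on the coefficients may be used.

**Lemma 3:** Let $m=2\ell\ge2$. There is a constant $C$ with the following property. Let $\psi$ be a bivariate polynomial of degree at most $m$ with $\|\psi\|\le1$, let $\rho>0$, and suppose that $(1+\rho^2|u|^2)^r\psi(u)$ is SOS. Then $\psi$ lies within distance $C(r+\ell)\rho$ of an SOS polynomial of degree at most $m$.

**Proof:** Put $\omega=(r+\ell)\rho$. One may assume $\omega\le1$, since zero is SOS. Write

$$(1+\rho^2|u|^2)^r\psi=|g|^2,$$

where $g$ is a vector of polynomials of degree at most $r+\ell$. The analytic vector $h=(1+\rho^2|u|^2)^{-r/2}g$ satisfies $|h|^2=\psi$. Let $h_j$ be its homogeneous Taylor term of degree $j$ at the origin. The constants below do not depend on the length of these vectors.

For a unit vector $e\in\mathbb R^2$, define

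$$Z(\zeta)=\cos^{r+\ell}(\rho\zeta)\;g\bigl(e\tan(\rho\zeta)/\rho\bigr).$$

This is a vector trigonometric polynomial with frequencies in $[-\omega,\omega]$. For real $\zeta$,

$$|Z(\zeta)|^2=\cos^m(\rho\zeta)\,\psi\bigl(e\tan(\rho\zeta)/\rho\bigr)\le C(1+|\zeta|)^m .$$

The function $\exp(i\omega\zeta)Z(\zeta)/(\zeta+i)^\ell$ is holomorphic in the upper half-plane and tends to zero at infinity there. The maximum principle, together with its counterpart in the lower half-plane, gives

$$|Z(\zeta)|\le C(1+|\zeta|)^\ell\exp(\omega|\zeta|)\qquad(\zeta\in\mathbb C).$$

Apply Cauchy's estimates on the circles of radii $1$ and $1/\omega$. The Taylor coefficients of $Z$ satisfy $|Z_j|\le C$ for all $j$, and $|Z_j|\le C\omega$ for $j>\ell$.

Now

$$h(te)=(1+\rho^2t^2)^{\ell/2}\,Z\bigl(\arctan(\rho t)/\rho\bigr),$$

so $h_j(e)=Z_j+O(\rho^2)$ for $j\le m$. Since $\rho\le\omega\le1$, one obtains, uniformly in $e$,

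$$|h_j(e)|\le C\quad(j\le\ell),\qquad |h_j(e)|\le C\omega\quad(\ell<j\le m).$$

The polynomial $\psi-|h_0+\cdots+h_\ell|^2$ has degree at most $m$. Its homogeneous parts are sums of products $h_i\cdot h_j$ with $i+j\le m$ and $\max(i,j)>\ell$. They are therefore $O(\omega)$ on the unit circle, which proves the lemma. ∎

**Proof of the first inequality in (9):** By (F1), there is $\gamma>0$ such that $M(a,1,b)+\gamma$ is not SOS. Let $s>0$ be small, let $r\ge d/2$, and suppose that $\beta_r>-\gamma s^m$. Since $H\in\Sigma_r$, relation (3) shows that $(1+|x|^2)^r(f+\gamma s^m)$ is SOS.

Substitute $x_i=s^{q^{i-2}}$ for $2\le i\le n-1$, and homogenize in the two remaining variables. This gives the SOS form

$$(\lambda^2\mu^2+x_1^2+x_n^2)^r\left[M(x_1,\,s\mu,\,s^\kappa x_n-\mu)+\gamma_s s^m\mu^m\right], \tag{10}$$

where $\lambda\to1$ and $\gamma_s\to\gamma$ as $s\downarrow0$. Put $R=s^{-\kappa}$ and $\rho=s/\sqrt{R^2+\lambda^2}$, so that $\rho\le s^{\kappa+1}$. In (10), substitute

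$$x_1=sa,\qquad x_n=R+\lambda\rho\,b,\qquad \mu=1-\frac{R\rho}{\lambda}\,b .$$

Direct calculation gives

$$\lambda^2\mu^2+x_1^2+x_n^2=(R^2+\lambda^2)\bigl(1+\rho^2(a^2+b^2)\bigr),\qquad s^\kappa x_n-\mu=sb\,\frac{\sqrt{R^2+\lambda^2}}{\lambda R}.$$

Also $R\rho\le s$. Hence the bracket in (10), divided by $s^m$, becomes a polynomial $\psi_s(a,b)$ which converges coefficientwise to $M(a,1,b)+\gamma$.

For small $s$, the norm of $\psi_s$ is bounded, and its distance from the SOS cone is bounded away from zero. Lemma 3 then gives

$$(r+m/2)\,s^{\kappa+1}\ge c_1$$

for a constant $c_1>0$. For large $r$, choose $s$ so that the left side equals $c_1/2$. The supposition must fail for this $s$, and therefore

$$-\beta_r\ge\gamma s^m\ge c\,r^{-m/(\kappa+1)}.\qquad\blacksquare$$

### C. The upper estimate for the error

Let $0<\tau\le1$ and $\rho=\tau^{\kappa+1}$. Define

$$v=(x_1,\dots,x_{n-1},\tau\mu),\qquad Y_i=\mu^{q+1}y_i(x/\mu),\qquad N(Y)=\sum_{i=3}^nY_i^m,$$

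and

$$P=F+\tau^mH,\qquad W=\mu^{mq}|v|^m+N(Y).$$

Then $W$ is SOS, and $P=G(\mu^qv,Y)$ for the positive definite form

$$G(v,Y)=M(v_1,v_2,Y_n)+\sum_{i=3}^{n}v_i^m+\sum_{i=3}^{n-1}Y_i^m .$$

In this subsection, $A\preceq B$ means that $B-A$ is SOS, as a polynomial or on $S$, with degrees bounded in terms of $m$, $n$ and $q$ only. This relation is preserved by addition and by multiplication with SOS polynomials of bounded degree. All constants are independent of $\tau$ and of the point $p$.

**Lemma 4:** There are $\eta,C>0$ such that, for all $\tau\in(0,1]$ and $p\in S$,

$$P\succeq\eta W-C\rho^{-m}|z-p|^mW\qquad\text{on }S. \tag{11}$$

**Proof:** Two cases are distinguished, according to a small constant $\varepsilon_0>0$ which is chosen in the first case. The smaller of the two resulting values of $\eta$ is then used.

*Case 1: $|v(p)|\le\varepsilon_0\rho$.* The binary form $M(v_1,0,Y_n)$ is positive definite. By (F1) and (F2), there are $\eta,C_0>0$ with

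$$G(v,Y)\succeq2\eta\bigl(|v|^m+N(Y)\bigr)-C_0v_2^m .$$

Consequently,

$$P\succeq2\eta W-C_0\,\mu^{mq}x_2^m. \tag{12}$$

To estimate the last term, work first in the affine variables. Put $\tau_i=\tau^{q^{i-2}}$ for $2\le i\le n$, and $\xi_i=x_i/\tau_i$ for $2\le i\le n-1$. Then $\tau_i\ge\tau_n=\tau^\kappa$, and

$$x_n\xi_i^q=x_n\xi_{i+1}+\frac{y_{i+1}}{\tau_{i+1}}\quad(2\le i\le n-2),\qquad x_n\xi_{n-1}^q=\frac{1+y_n}{\tau_n}.$$

By (F1), one has $\xi^m\preceq\varepsilon+C_\varepsilon\xi^{mq}$ for every $\varepsilon>0$, and $(a+b)^m\preceq2^m(a^m+b^m)$. Downward induction from $i=n-1$ to $i=2$ therefore shows that for every $\varepsilon>0$, with a new constant $C_\varepsilon$,

$$(x_n\xi_i)^m\preceq\varepsilon x_n^m+C_\varepsilon\tau^{-m\kappa}\Bigl(1+\sum_{j=3}^n y_j^m\Bigr).$$

Take $i=2$, multiply by $\tau^m$, and homogenize to degree $m(q+2)$. Since $\tau\le1$, this gives

$$x_n^m\mu^{mq}x_2^m\preceq\varepsilon x_n^m\tau^mH+C_\varepsilon\tau^{-m\kappa}\mu^m\bigl(\tau^mH+N(Y)\bigr).$$

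On $S$, one has $x_n^m\preceq1$ and $\tau^mH+N(Y)\preceq W$. Hence

$$x_n^m\mu^{mq}x_2^m\preceq\bigl(\varepsilon+C_\varepsilon\tau^{-m\kappa}\mu^m\bigr)W. \tag{13}$$

Let $z'=(x_1,\dots,x_{n-1},\mu)$, and let $p'$ be the corresponding part of $p$. By (F2),

$$1=|z|^m\preceq C_1(x_n^m+|z'|^m)\qquad\text{on }S.$$

Multiply this relation by $\mu^{mq}x_2^m$, and use (13) together with $\mu^{mq}x_2^m\preceq W$. The result is

$$\mu^{mq}x_2^m\preceq\bigl(C_1\varepsilon+C'_\varepsilon\tau^{-m\kappa}|z'|^m\bigr)W .$$

Again by (F2), $|z'|^m\preceq C(|p'|^m+|z-p|^m)$. Furthermore, $|p'|\le|v(p)|/\tau\le\varepsilon_0\tau^\kappa$. Therefore

$$\mu^{mq}x_2^m\preceq\bigl(C_1\varepsilon+C''_\varepsilon\varepsilon_0^m+C''_\varepsilon\rho^{-m}|z-p|^m\bigr)W .$$

Choose first $\varepsilon$ and then $\varepsilon_0$ so that $C_0(C_1\varepsilon+C''_\varepsilon\varepsilon_0^m)\le\eta$. Then (12) implies (11).

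*Case 2: $|v(p)|>\varepsilon_0\rho$.* Put $\bar v=v(p)$ and $e=\bar v/|\bar v|$. For a scalar variable $t$, the form $G(te,Y)$ is the sum of $\sum_{i=3}^{n-1}Y_i^m$ and a binary form in $(t,Y_n)$. The latter is positive definite uniformly in the unit vector $e$. By (F1),

$$G(te,Y)\succeq2c\,\bigl(t^m+N(Y)\bigr)$$

for a constant $c>0$. For a vector variable $u$, fact (F2) now gives, uniformly in $e$,

$$G(te+u,Y)\succeq c\,\bigl(t^m+N(Y)\bigr)-C|u|^m,\qquad |te+u|^m\preceq C(t^m+|u|^m).$$

Let $v^\perp=v-(e\cdot v)e$. Substituting $t=\mu^q(e\cdot v)$ and $u=\mu^qv^\perp$ yields

$$P\succeq\eta W-C\mu^{mq}|v^\perp|^m \tag{14}$$

for suitable constants $\eta,C>0$. On the other hand,

$$|\bar v|^2|v^\perp|^2=|v|^2|v-\bar v|^2-\bigl(v\cdot(v-\bar v)\bigr)^2\preceq|v|^2|z-p|^2,$$

where the last step uses $\tau\le1$. Both ends of this relation are SOS, so it may be raised to the power $m/2$. It follows that

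$$\mu^{mq}|v^\perp|^m\preceq(\varepsilon_0\rho)^{-m}|z-p|^mW,$$

and (14) implies (11). ∎

**Proof of the second inequality in (9):** Apply Lemma 1, with $2j=m$, to (11). There is a fixed $D$ such that, for each $r\ge1$,

$$P-(\eta-t)W\in\Sigma_{D+r}\qquad\text{for some }t\in[0,C(r\rho)^{-m}].$$

Since $W$ is SOS of bounded degree, $P\in\Sigma_{D+r}$ as soon as $r\rho\ge C_2$, for a constant $C_2$. For large $r$, take $\tau=(C_2/r)^{1/(\kappa+1)}$. Then $\beta_{D+r}\ge-\tau^m$, which gives the required estimate. In particular $\alpha_0=0$, and Theorem 3 is proved. ∎

**Remark 2:** For the polynomials (8), the value $\alpha_0$ is not reached at any finite order. A degree bound of the kind envisaged in [1, Remark 1] must therefore depend on the desired accuracy $\delta$. By Corollary 1, no bound of the form $C(f)\delta^{-a}$ holds with $a$ depending only on the number of variables, once $n\ge3$. By Theorem 2, such a bound does hold when $\alpha_0$ is finite and $a$ may depend on $f$.

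### D. A prescribed gap

**Theorem 4:** As $f$ ranges over the polynomials with rational coefficients which are bounded from below, the values of $\alpha_*-\alpha_0$ are exactly the nonnegative real algebraic numbers and $+\infty$. Each of these values occurs with four variables.

**Proof:** The infimum $\alpha_*$ is algebraic by (F3). By Theorem 2, $\alpha_0$ is algebraic or equal to $-\infty$. Hence no other gap is possible.

For the converse, the familiar device of an unused variable is employed; see [11]. If $f$ does not involve $x_n$, then taking the coefficient of $x_n^{2r}$ in (3) shows that $f-\alpha$ is SOS. Conversely, any SOS representation of $f-\alpha$ can be homogenized. Thus, for such $f$,

$$\alpha_0=\sup\{\alpha:\ f-\alpha\text{ is SOS}\}. \tag{15}$$

The gap $0$ is given by $x_1^2$. The gap $+\infty$ is given by the Motzkin polynomial $x_1^4x_2^2+x_1^2x_2^4+1-3x_1^2x_2^2$, which does not become SOS after the addition of any constant [11].

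Now let $\gamma>0$ be algebraic. Consider another dehomogenization of the Motzkin form,

$$\phi(a,b)=a^4+a^2+b^6-3a^2b^2 .$$

It is nonnegative, vanishes at the origin, and is not SOS. As noted in [2],

$$\phi+\tfrac{729}{4096}=\left(b^3-\tfrac98b\right)^2+\left(a^2-\tfrac32b^2+\tfrac{27}{64}\right)^2+\tfrac5{32}a^2 .$$

By (F1) and (F3), there is a least $c$ for which $\phi+c$ is SOS, and this $c$ is positive and algebraic.

Put $\zeta=\sqrt{\gamma/c}$. Choose rational numbers $l<\zeta<l'$ such that $[l,l']$ contains no other conjugate of $\zeta$. Every real embedding of the number field

$$\mathbb Q\Bigl(\zeta,\sqrt{(\zeta-l)(l'-\zeta)}\Bigr)$$

sends $\zeta$ into $[l,l']$, and hence fixes it. Let $t_0$ be a primitive element of this field, with minimal polynomial $\chi$, and write $\zeta=e_0(t_0)$ with $e_0\in\mathbb Q[t]$. Then $e_0$ equals $\zeta$ at every real root of $\chi$.

Since $\chi'$ is invertible modulo $\chi$, there is $e_1\in\mathbb Q[t]$ such that $e=e_0+\chi e_1$ satisfies $e'\equiv0\pmod\chi$. The polynomial $ce^2-\gamma$ then vanishes to order at least two at every real root of $\chi$. Consequently $(ce^2-\gamma)/\chi^2$ has no real pole, and there are positive integers $A$ and $J$ for which

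$$w(t)=A(1+t^2)^J\chi(t)^2$$

satisfies $w\ge ce^2-\gamma$ on $\mathbb R$. Define

$$f(x_1,x_2,x_3,x_4)=e(x_3)^2\phi(x_1,x_2)+w(x_3).$$

This polynomial has rational coefficients, is nonnegative, and vanishes at $(0,0,t_0,0)$. By (F1),

$$f+\gamma=e^2(\phi+c)+(w-ce^2+\gamma)$$

is SOS. If $f-\alpha$ is SOS, then setting $x_3=t_0$ shows that $(\gamma/c)\phi-\alpha$ is SOS, so $\alpha\le-\gamma$. By (15), $\alpha_0=-\gamma$, whereas $\alpha_*=0$. ∎

## V. NUMERICAL EXAMPLES

The values below follow from the preceding theorems; no solver is involved.

**Example 1:** Consider the form

$$M(t)=11\sum_i t_i^6-10\sum_{i\ne j}t_i^4t_j^2+30\,t_1^2t_2^2t_3^2,$$

which belongs to the family studied in [18]. It is the sum of $\sum t_i^6$ and ten times the Robinson form, and the latter is nonnegative by Schur's inequality. Thus $M$ is positive definite.

Define a linear functional on sextic forms by assigning $8$ to each $t_i^6$, $6$ to each $t_i^4t_j^2$ with $i\ne j$, $3$ to $t_1^2t_2^2t_3^2$, and $0$ to all other monomials. Its moment matrix on cubic forms consists of the block $[3]$ and three copies of

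$$\begin{bmatrix}8&6&6\\6&6&3\\6&3&6\end{bmatrix},$$

which is positive semidefinite. The functional takes the value $264-360+90=-6$ on $M$, so $M$ is not SOS.

By Theorem 3, the error for $M(x_1,x_2,x_3x_2^5-1)$ has exact order $1/r$. For $M(x_1,x_2,x_3x_2^{11}-1)$, it has exact order $1/\sqrt r$. Both rates are slower than the estimate $O(r^{-2})$ which holds for positive definite leading forms.

**Example 2:** With the same form $M$, take $q=2$ and $n=12$ in (8). The resulting polynomial has degree 18, and its homogenized bound converges to the true infimum. The least order which gives an error of at most $\delta$ is nevertheless of order $\delta^{-1025/6}$ as $\delta\downarrow0$.

**Example 3:** For $x_1^4+x_1^2+x_2^6-3x_1^2x_2^2$, regarded as a function on $\mathbb R^2$, the homogenized bound equals the minimum $0$ at a finite order by [10]. If the same polynomial is regarded as a function on $\mathbb R^3$, then (15) gives $\alpha_0=-c$, where $0<c\le729/4096$.

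## VI. CONCLUSIONS

The homogenized SOS bound of [1] is exact at a finite order in two variables, whereas in three variables it can converge with any positive rational exponent. In fixed degree, the exponent can be exponentially small in the number of variables. For rational coefficients, the limit can miss the infimum by any nonnegative algebraic number, or be $-\infty$. Whenever the limit is finite, it is algebraic over the data and is approached at a polynomial rate. The proof of this last statement gives no estimate of the exponent in terms of the degree and the number of variables, and the existence of such an estimate is left open.

## References

[1] J. Lavaei, S. Sojoudi, and A. G. Aghdam, "Constrained optimization using sum-of-squares techniques," Concordia University.

[2] P. A. Parrilo, "Semidefinite programming relaxations for semialgebraic problems," *Math. Program.*, vol. 96, 2003.

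[3] B. Reznick, "Uniform denominators in Hilbert's seventeenth problem," *Math. Z.*, vol. 220, 1995.

[4] K. Fang and H. Fawzi, "The sum-of-squares hierarchy on the sphere and applications in quantum information theory," *Math. Program.*, vol. 190, 2021.

[5] L. Baldi and B. Mourrain, "On the effective Putinar's Positivstellensatz and moment approximation," *Math. Program.*, vol. 200, 2023.

[6] A. Taveira Blomenhofer et al., "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638.

[7] Y. Zhao and T. Gan, "Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares," arXiv:2610.26976.

[8] L. Huang, J. Nie, and Y.-X. Yuan, "Homogenization for polynomial optimization with unbounded sets," *Math. Program.*, vol. 200, 2023.

[9] N. H. A. Mai and V. Magron, "On the complexity of Putinar–Vasilescu's Positivstellensatz," *J. Complexity*, vol. 72, 2022.

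[10] C. Scheiderer, "Sums of squares on real algebraic surfaces," *Manuscripta Math.*, vol. 119, 2006.

[11] B. Reznick, "Some concrete aspects of Hilbert's 17th problem," *Contemp. Math.*, vol. 253, 2000.

[12] B. Reznick, "On the absence of uniform denominators in Hilbert's 17th problem," *Proc. Amer. Math. Soc.*, vol. 133, 2005.

[13] G. Stengle, "Complexity estimates for the Schmüdgen Positivstellensatz," *J. Complexity*, vol. 12, 1996.

[14] "Positive polynomials on the sphere: average-case degree bounds for sum-of-squares representations," arXiv:2612.39852.

[15] S. Burgdorf, C. Scheiderer, and M. Schweighofer, "Pure states, nonnegative polynomials and sums of squares," *Comment. Math. Helv.*, vol. 87, 2012.

[16] G. Hermann, "Die Frage der endlich vielen Schritte in der Theorie der Polynomideale," *Math. Ann.*, vol. 95, 1926.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

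[18] M. D. Choi, T. Y. Lam, and B. Reznick, "Even symmetric sextics," *Math. Z.*, vol. 195, 1987.
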